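\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sP}{\#\mathsf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\per}{per}

\title{The computational complexity of dynamical mean field theory\\ for stochastic gradient descent methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that solving the dynamical mean-field theory (DMFT) equations of gradient methods at large times is $\sP$-hard. This holds for every smooth non-quadratic loss, every label model and every ratio of samples to dimension. The input is the schedule of the method, the required accuracy is only $1/100$, and all iterates stay in the unit ball. For the logistic teacher--student perceptron the problem is equivalent to $\sP$. It is also $\sP$-hard for plain gradient descent with a constant step on one fixed objective. We then show that a weaker form of stability is attainable. A single-pass particle scheme returns, at a cost polynomial in the horizon and in $1/\varepsilon$, the kernels of an exact solution of the equations with forces of size $\varepsilon$ added. This guarantee needs no convexity and no condition on the conditioning of the kernels.
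\end{abstract}

\section{Introduction}

A gradient method that makes many passes over a data set builds up correlations between its iterates and the data. Dynamical mean-field theory (DMFT), which comes from the physics of spin glasses, describes these correlations exactly in high dimension. It replaces the algorithm by two low-dimensional stochastic processes with memory, whose kernels satisfy self-consistent equations. It was applied to stochastic gradient descent (SGD) in \cite{mignacco} and proved in \cite{ccm,gerbelot}; see \cite{fanwang,dandi} for recent developments.

To obtain a prediction one must solve the equations. Except in special models where they close, this is done by sampling the effective processes, and the available schemes are reliable only for short times. Gerbelot, Troiani, Mignacco, Krzakala and Zdeborov\'a \cite[Section 6]{gerbelot} single out stable schemes for large times as a long-standing open problem. Here we ask whether such schemes can exist.

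Consider the empirical risk minimization problem
\begin{equation}
\min_{\bm w\in\R^{d\times q}}\ \sum_{i=1}^n \ell\big((\bm X\bm w)_i,y_i\big)+\sum_{j=1}^d f(w_j),
\qquad y_i=\Phi\big((\bm X\bm w^*)_i,\varsigma_i\big).
\end{equation}
The matrix $\bm X\in\R^{n\times d}$ has i.i.d.\ $\mathcal N(0,1/d)$ entries, $\bm w^*\in\R^d$ is a teacher, the $\varsigma_i$ are independent standard Gaussians, and $n/d\to\alpha$. A scheme for the DMFT equations can be stable in two senses. It is \emph{forward} stable if it returns nearly the true kernels. It is \emph{backward} stable if it returns the true kernels of a slightly perturbed dynamics. Our main result is that, at a cost polynomial in the number of steps $T$, the first is impossible in general unless counting problems are easy, whereas the second can be achieved. More precisely, we prove:
\begin{enumerate}
\item for every smooth non-quadratic loss, convex or not, estimating the correlation kernel to constant accuracy is $\sP$-hard (Theorem~\ref{th:main});
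\item for the logistic perceptron studied numerically in \cite{gerbelot}, the problem is equivalent to $\sP$ (Corollary~\ref{cor:logistic});
\item hardness persists without schedule, momentum or noise, for gradient descent on one fixed objective (Theorem~\ref{th:gd});
\item an explicit scheme with $N$ particles is backward stable as long as $T^2\log N\ll N$ (Theorem~\ref{th:solver}).
\end{enumerate}
The hardness is not explained by sensitivity to initial conditions. A chaotic Lipschitz map loses a bounded number of bits per step, so it can be followed for $T$ steps with $O(T)$-bit arithmetic. The same is true of the algorithm itself in any dimension polynomial in $T$. In this sense the mean-field limit is harder to compute than the system it is meant to simplify.

\section{Related works}

Monte Carlo solution of DMFT goes back to Eissfeller and Opper \cite{eo}. Damped fixed-point versions are used in \cite{roy,mignacco,gerbelot,nishiyama}. We know of no guarantee for them with polynomial dependence on $T$, and of no earlier complexity lower bound for the equations. One may instead simulate the algorithm at finite $d$. The general comparison with DMFT due to Reeves \cite{reeves} loses a factor exponential in $T$ and depends on the condition number of the kernel. Longer horizons are reached under local stability \cite{han,bosch} or in spectrally solvable models \cite{chen}.

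Worst-case obstructions to other many-body methods were found by Troyer and Wiese \cite{troyer} for the sign problem, and by Schuch and Verstraete \cite{schuch} for density functional theory. It is classical that integration to \emph{exponential} precision can encode counting \cite{plaisted,friedman}. The idea of amplifying an exponentially small average by a nonlinear evolution appears in the work of Abrams and Lloyd \cite{abrams}, and that of storing a program in the digits of an initial condition in the work of Moore \cite{moore}. Our difficulty is that the loss is given to us and that the algorithm cannot take inner products. Both the counting and the averaging must be built from gradients of that loss.

We use a formulation of DMFT in terms of one bounded operator. Similar operator limits appear for wide networks in \cite{yang,chaintron}. The scheme of Section~\ref{sec:num} is a simplified form of Lu's matrix-free simulation \cite{lu}, and is close to the decompositions of \cite{liwei,reeves,panahi}. What is new there is the backward error bound. Its proof combines Talagrand's transport inequality \cite{talagrand} with a description-length argument of the kind used in adaptive data analysis \cite{dwork}.

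\section{Main result}

We consider iterations of the form
\begin{equation}\label{eq:alg}
\bm w^{t+1}=h^t(\bm w^0,\dots,\bm w^t)-\gamma_t\bm X^\top\big(\bm s^t\odot \ell'(\bm X\bm w^t,\bm y)\big)+\sigma_t\bm z^t .
\end{equation}
Here $h^t$ and the gradient $\ell'(\cdot,y)$ act on rows and have bounded continuous derivatives. The mini-batch indicators $\bm s^t$ are i.i.d.\ Bernoulli with mean $b_t$, and $\bm z^t$ is standard Gaussian. The rows of $(\bm w^*,\bm w^0)$ are i.i.d.\ copies of a square-integrable pair $(\theta^*,\theta^0)$ with $\E(\theta^*)^2=1$. The DMFT equations \cite{ccm,gerbelot} are
\begin{align}
\theta^{t+1}&=h^t(\theta^0,\dots,\theta^t)-\gamma_t\rho^t+\sigma_tz^t,
&\rho^t&=u^t+R_*(t)\theta^*+\sum_{k\le t}R_g(t,k)\theta^k,\label{eq:d1}\\
g^t&=s^t\ell'(\eta^t,y),\quad y=\Phi(\omega^*,\varsigma),
&\eta^t&=\omega^t+\sum_{k<t}R_\theta(t,k)g^k,\label{eq:d2}\\
C_\theta(t,k)&=\E[\theta^t(\theta^k)^\top],
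&C_g(t,k)&=\alpha\E[g^t(g^k)^\top],\label{eq:d3}\\
R_\theta(t,k)&=\E[\partial\theta^t/\partial u^k],
&R_g(t,k)&=\alpha\E[\partial g^t/\partial\omega^k].\label{eq:d4}
\end{align}
The centered Gaussian process $u$ has covariance $C_g$ and is independent of $(\theta^*,\theta^0,z)$. The centered Gaussian process $\omega$ has covariance $C_\theta$, the index $*$ included, and is independent of $(\varsigma,s)$. We write the response to the teacher as
\[
R_*(t)=\alpha\E[g^t\omega^*]-\sum_{k\le t}R_g(t,k)C_\theta(k,*),
\]
which equals $\alpha\E[\partial g^t/\partial\omega^*]$ for smooth labels and also makes sense for $y=\operatorname{sign}\omega^*$. These equations determine the kernels recursively in $t$.

\subsection{Examples of algorithms in the family}

\paragraph{Scheduled methods.}
Take $q=1$, $\bm w^0=0$ and $h^t=\sum_{k\le t}\beta_{tk}\bm w^k$. A \emph{schedule} of length $T$ is a list of rational numbers $\beta_{tk},\gamma_t,\sigma_t\in[-2,2]$ and $b_t\in(0,1]$, for $0\le k\le t<T$. This covers SGD with weight decay, the Langevin algorithm, and the methods of Polyak and Nesterov. A random initialization is supplied by $\sigma_0\bm z^0$.

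\paragraph{Plain gradient descent.}
Take $h^t=\bm w^t-\nabla f(\bm w^t)$, $\gamma_t=b_t=1$ and $\sigma_t=0$. Any other constant step is obtained by rescaling the objective.

\subsection{Statement of the main theorem}

\paragraph{Notations.}
We call an estimation problem $\sP$-hard if every function in $\sP$ can be computed in polynomial time with calls to any solver for it. When the problem has a promise, all calls respect the promise. The letters $c,C$ denote positive constants, which may depend on the loss, the label model and $\alpha$.

\paragraph{Assumptions.}
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=.55in]
\item $\alpha\in(0,\infty)$, the map $\Phi$ is measurable, and $\E\,\ell'(0,y)^2<\infty$;
\item $\ell(\cdot,y)$ is $C^5$, and its derivatives of orders $2$ to $5$ are bounded uniformly in $(r,y)$;
\item with positive probability, $\ell(\cdot,y)$ is not a polynomial of degree at most two.
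\end{enumerate}

\begin{theorem}[Hardness of DMFT for every non-quadratic loss]\label{th:main}
Fix $(\ell,\Phi,\alpha)$ satisfying {\rm(A1)--(A3)}. The following problem is $\sP$-hard. Given a schedule of length $T$, with the promise that $C_\theta(t,t)\le1$ for all $t\le T$, estimate the entries $C_\theta(t,k)$, $0\le t,k\le T$, within $1/100$.

This remains true for full-batch schedules with at most two non-zero $\beta_{tk}$ at each step.
\end{theorem}

In particular, a randomized polynomial-time solver would imply $\mathsf P^{\sP}=\mathsf{BPP}$, and hence $\mathsf{NP}\subseteq\mathsf{BPP}$. Assumption (A3) cannot be dropped. For the square loss and full batches the equations are linear, and the kernels follow from $\E y^2$ and $\E[y\omega^*]$ by operations on $T\times T$ matrices.

\begin{corollary}\label{cor:logistic}
Let $\ell(r,y)=\log(1+e^{-yr})$, $y=\operatorname{sign}\omega^*$, and let $\alpha$ be rational. The problem of Theorem~\ref{th:main} is polynomial-time equivalent to $\sP$. Indeed, with a $\sP$ oracle, all kernels of any schedule can be computed to $k$ bits in time polynomial in $k$ and the size of the schedule.
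\end{corollary}

In Theorem~\ref{th:main} the loss is arbitrary and the algorithm is designed. The roles can be exchanged.

\begin{theorem}[Plain gradient descent]\label{th:gd}
There is a model with $q=15$, a smooth regularizer $f$ with Lipschitz gradient, and a family of initial laws indexed by two rational numbers, for which the following problem is $\sP$-hard. Given the two numbers and $T$ in unary, with the promise that $\E|\theta^t|^2\le30$ for $t\le T$, estimate the magnetization $C_\theta(T,*)$ of plain gradient descent within $1/100$.
\end{theorem}

\section{Proof}

Both reductions first write the answer to a counting problem into an exponentially small overlap, and then make that overlap macroscopic. Subsection~\ref{sec:first} does this for Theorem~\ref{th:gd}, where we are free to choose the objective. Subsection~\ref{sec:general} proves Theorem~\ref{th:main}. A technical lemma and Corollary~\ref{cor:logistic} are proved in Appendix~\ref{app:B}.

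\paragraph{Notations for the proof.}
Take two probability spaces. The first is generated by $\theta^*,\theta^0,(z^t)$ and an independent infinite sequence of standard Gaussians. The second is generated by $\varsigma,(s^t)$ and another such sequence. Let $\cW$ and $\cS$ be their $L^2$ spaces. They are separable, so we can choose linear isometries $J:\cW\to\cS$ and $\tilde J:\cS\to\cW$ with values in the closed linear spans of the two Gaussian sequences. Define
\begin{equation}
\cX=J+\alpha^{-1/2}\tilde J^*,\qquad \cX^\dagger=\alpha\cX^*=\sqrt\alpha\,\tilde J+\alpha J^* .
\end{equation}
These bounded operators play the roles of $\bm X$ and $\bm X^\top$. For $q>1$ they act on each coordinate.

\begin{lemma}\label{lem:op}
Let $y=\Phi(J\theta^*,\varsigma)$ and define recursively
\[
g^t=s^t\ell'(\cX\theta^t,y),\qquad \theta^{t+1}=h^t(\theta^0,\dots,\theta^t)-\gamma_t\cX^\dagger g^t+\sigma_tz^t .
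\]
Then \eqref{eq:d1}--\eqref{eq:d4} hold with $\omega^t=J\theta^t$, $u^t=\sqrt\alpha\tilde Jg^t$, $\eta^t=\cX\theta^t$ and $\rho^t=\cX^\dagger g^t$.
\end{lemma}

\begin{proof}
The processes $\omega$ and $u$ have the required laws by construction. Suppose the equations hold before time $t$. Then $\theta^t$ is a Lipschitz function of $u^0,\dots,u^{t-1}$ and of variables independent of the range of $\tilde J$. For $\phi\in\cS$, Gaussian integration by parts gives
\[
\E[\theta^t\tilde J\phi]=\sum_{k<t}R_\theta(t,k)\E[u^k\tilde J\phi]=\sqrt\alpha\sum_{k<t}R_\theta(t,k)\E[g^k\phi].
\]
This identifies $\tilde J^*\theta^t$ and proves the equation for $\eta^t$. For $v\perp\theta^*$, the same argument conditionally on $\omega^*$ gives $\alpha\E[g^tJv]=\sum_{k\le t}R_g(t,k)\E[\theta^kv]$. The direction $v=\theta^*$ is accounted for by the definition of $R_*$. This proves the equation for $\rho^t$.
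\end{proof}

\subsection{A first example: gradient descent with a constant step}\label{sec:first}

Given positive integers $N_1,\dots,N_m$ in binary, it is $\sP$-hard to compute the number $\mathcal N$ of choices of signs with $\sum_k\pm N_k=0$ (the counting version of the partition problem, see \cite{simon}). As in \cite{plaisted}, if $\varphi$ is uniform on $[0,2\pi]$ then
\[
\E\prod_k\cos(N_k\varphi)=2^{-m}\mathcal N .
\]

\paragraph{Counting.}
Let $x=(p,x_1,x_2,x_3,\tau)\in\R\times\mathbb C\times\mathbb C\times\R\times\R=\R^7$. For $j\in\{0,2,4,6,8\}$ let $K_j$ be the set where $p\in[j/10,(j+1)/10]$, $|x_1|=|x_2|=1$ and $|x_3|,|\tau|\le1$. These compact sets are disjoint. On $K_j$, let the map $F$ replace $p$ by $10p-j$ and in addition perform
\[
j=2:\ x_2\leftarrow x_2^2,\qquad j=4:\ x_2\leftarrow x_1x_2,\qquad j=6:\ (x_2,x_3)\leftarrow(1,\,x_3\operatorname{Re}x_2).
\]
Let $F_0=x_3-\tau$ on $K_8$ and $F_0=0$ near the other $K_j$. Extend $F$ and $F_0$ to smooth compactly supported maps that vanish for $|x|\le1/2$.

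Start from $x_1=e^{i\varphi}$ and $x_2=x_3=1$. By binary exponentiation, a string of digits $2,4,6$ of length linear in the input produces $x_3=\prod_k\cos(N_k\varphi)$. Let the decimal expansion of $p$ be this string, followed by one $8$ and then zeros. Let $\tau\in(0,1)$ be an odd multiple of $2^{-m-1}$. The two parameters of the initial law are $p$ and $\tau$.

\paragraph{The objective.}
Let $\psi$ be a smooth cutoff equal to $1$ near $0$ and supported in $\{|x|<1/2\}$. For $\theta=(v,x,x')\in\R^{15}$ set
\begin{align*}
f(\theta)&=\tfrac12|\theta|^2-\psi(x')\,x'\cdot F(x)-\psi(x)\,x\cdot F(x')-\sin(v)\big(F_0(x)+F_0(x')\big),\\
\ell(r,y)&=-\frac{D(y)}{2\alpha}\,r_1^2,\qquad D(y)=3-5\cos y .
\end{align*}
Take $\theta^*\equiv1$, $y=\omega^*$, $\alpha=10^5$ and $\theta^0=(0,x,0)$. Put $M=\cX^*D(y)\cX$.

By Lemma~\ref{lem:op}, a step sends $(v,x,0)$ to $(Mv+\cos(v)F_0(x),\ \sin(v)\nabla F_0(x),\ F(x))$, and symmetrically with the roles of $x$ and $x'$ exchanged. The middle entry always vanishes: $v=0$ up to and including the step at which the $8$ is read, and $\nabla F_0=0$ afterwards. Hence the two registers execute the program in turn. When the $8$ is read, the first coordinate becomes $v_0=\prod_k\cos(N_k\varphi)-\tau$. After $k$ further steps it is $M^kv_0$.

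\paragraph{Amplification.}
The operator $J^*DJ$ equals $\E[D(y)y^2]=3$ on $\theta^*$, and $\E D(y)=3-5e^{-1/2}$ on its orthogonal complement. Also $\|M-J^*DJ\|\le8(2\alpha^{-1/2}+\alpha^{-1})$. So $M$ is within $1/10$ of three times the projection onto $\theta^*$. It therefore has an eigenvalue $\Lambda\in[2.9,3.1]$ with a unit eigenvector $e$ satisfying $\ip e{\theta^*}\ge0.99$, and it has norm at most $1/10$ on $e^\perp$.

Apply Lemma~\ref{lem:op} to the iteration $v\mapsto Mv$ started at $\theta^*$. It shows that $M^k\theta^*$ is a constant plus a Gaussian independent of $\varphi$. Passing to the limit in $\Lambda^{-k}M^k\theta^*$, the same holds for $e$. Consequently
\[
\ip{\theta^*}{M^kv_0}=\E[v_0]\,\ip{\theta^*}{M^k\theta^*},\qquad
\|M^kv_0\|\le\Lambda^k|\E v_0|+2\cdot10^{-k},
\]
where $0.96\Lambda^k\le\ip{\theta^*}{M^k\theta^*}\le\Lambda^k$.

Call the solver for $k=0,1,\dots$ until the reported magnetization of $v$ has absolute value at least $1/2$. Since $|\E v_0|\ge2^{-m-1}$, this takes $O(m)$ calls. In all of them $\|M^kv_0\|\le5$ and $|x|^2+|x'|^2\le5$, so the promise holds. The last answer has the sign of $2^{-m}\mathcal N-\tau$. Binary search on $\tau$ finds $\mathcal N$, which proves Theorem~\ref{th:gd}. \qed

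\subsection{The general case}\label{sec:general}

Now the loss is given, and its Hessian need not have an isolated eigenvalue. We use the thermal noise to choose random points, and work with the Hessians at those points. Commutators of such Hessians average to an operator of rank one, which does the amplification. A product of them computes a permanent.

Call the variables $z^0,z^1,\dots$ \emph{seeds}, and the elements of the range of $J$ \emph{fields}. Orthogonal families of fields are independent. Let $P=JJ^*$ be the projection onto the fields, and let $U=J\tilde J$. Expanding the product gives
\[
\cA:=\cX\cX^\dagger=I+\alpha P+\sqrt\alpha\,(U+U^*).
\]
The seeds and $\theta^*$ are orthogonal to the range of $\tilde J$. Thus $\cX z=Jz$ for a seed $z$, and $\varsigma,\omega^*,Jz^0,Jz^1,\dots$ are i.i.d.\ standard Gaussians, independent of the family $(Ug)_{g\in\cS}$. Since $U^*=U^*P$,
\begin{equation}\label{eq:rule}
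\cA g=g+\alpha Pg+\sqrt\alpha\,Ug\qquad\text{whenever }Pg\in\operatorname{span}(\omega^*,Jz^0,Jz^1,\dots).
\end{equation}

\paragraph{Hessian programs.}
For a combination $x$ of seeds, let $H(x)=\cX^\dagger\ell''(Jx,y)\cX$ be the Hessian of the risk at $x$. A \emph{program} of length $S$ is a sequence
\begin{equation}\label{eq:prog}
v_t=x_t+\sum_{k<t}c_{tk}H(\bar x_k)v_k,\qquad 1\le t\le S .
\end{equation}
Here the $c_{tk}\in[-1,1]$ are rational, and $x_t,\bar x_t$ are rational combinations of seeds with $\|x_t\|\le1$ and $\|\bar x_t\|\le3/4$.

\begin{lemma}\label{lem:prog}
For every program the following hold.
\begin{enumerate}[label={\rm(\alph*)}]
\item We have $\|v_t\|\le C^t$. The variable $\cX v_t$ is a function of $\varsigma$, $\omega^*$, the family $(Ug)_g$ and the fields of the seeds that occur in the program.
\item For rational $0<h\le C^{-S}$, one can write in polynomial time a schedule of the restricted form in Theorem~\ref{th:main}, whose iterates all have norm at most $1$ and include, for each $t$, a vector within $h^2C^S$ of $hv_t$.
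\end{enumerate}
\end{lemma}

Fix the base point $\bar x=z^0/2$. Put $G=J\bar x$, which is independent of $y$, and write $\ell_k=\ell^{(k)}(G,y)$. For combinations $x,x'$ of other seeds, with fields $\xi,\xi'$, define the \emph{letters} at scale $\epsilon$:
\[
H_x=\frac12\sum_{e=\pm1}e\,H(\bar x+e\epsilon x),\qquad
H_{x,x'}=\frac14\sum_{e,e'=\pm1}ee'\,H(\bar x+e\epsilon x+e'\epsilon x').
\]
They have the form $\cX^\dagger D\cX$, where the multipliers $D_x(G,y,\xi)$ and $D_{x,x'}(G,y,\xi,\xi')$ are bounded. The first is odd in $\xi$, and the second is odd in each of $\xi$ and $\xi'$. By (A2),
\begin{equation}\label{eq:taylor}
D_x=\epsilon\,\ell_3\,\xi+O(\epsilon^2\xi^2),\qquad
D_{x,x'}=\epsilon^2\ell_4\,\xi\xi'+O\big(\epsilon^3|\xi\xi'|(|\xi|+|\xi'|)\big).
\end{equation}
Assumption (A3) is used only through the fact that
\begin{equation}\label{eq:nondeg}
\mathbb P\big(\ell_3(\ell_4+c_0)\neq0\big)>0\qquad\text{for every }c_0\in\R .
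\end{equation}
To see this, fix $y$ with $\ell'''(\cdot,y)\not\equiv0$ and suppose that $\ell'''(\ell''''+c_0)\equiv0$. On a maximal interval where $\ell'''\ne0$, the function $\ell'''$ is affine, bounded, and zero at any finite endpoint. It must then be a non-zero constant on $\R$, which contradicts the boundedness of $\ell''$. Continuity and the full support of $G$ give \eqref{eq:nondeg}.

\paragraph{Amplification.}
Let $D_1,D_2,D_{12}$ be the multipliers, at scale $\epsilon_0$, of two seeds with fields $\xi_1,\xi_2$. Define
\begin{gather*}
\kappa=\E[D_1\xi_1\mid G,y],\qquad \mu=\E[D_1D_{12}\xi_2\mid G,y],\qquad \nu=\E[D_1D_2D_{12}\mid G,y],\\
\lambda=\E[D_{12}\xi_1\xi_2],\qquad \chi=\mu+\alpha\lambda\kappa .
\end{gather*}
These are unchanged if the indices $1$ and $2$ are exchanged. By \eqref{eq:taylor},
\[
\kappa=\epsilon_0\ell_3+O(\epsilon_0^2),\qquad \chi=\epsilon_0^3\,\ell_3(\ell_4+\alpha\E\ell_4)+O(\epsilon_0^4).
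\]
By \eqref{eq:nondeg} we can fix a rational $\epsilon_0\le1/8$ for which $\kappa\ne0$ and $\chi\neq0$. Put $a=\cX^\dagger\kappa$ and $b=\cX^\dagger\chi$.

Since $\kappa$ is a function of $(G,\omega^*,\varsigma)$, the vector $J^*\kappa$ lies in $\operatorname{span}(z^0,\theta^*)$ and is orthogonal to $\tilde J\kappa$. Hence
\begin{equation}\label{eq:a}
\|a\|^2\ge\alpha\|\kappa\|^2>0,\qquad \cX a=\kappa+\alpha P\kappa+\sqrt\alpha\,U\kappa .
\end{equation}
The same holds for $b$ and $\chi$. Write $\hat a=a/\|a\|$ and $\Lambda=\|a\|^2\|b\|^2$.

\begin{lemma}\label{lem:amp}
Let $v$ be a vector produced by a program. A bounded number of further program steps produces
\[
\Lambda\big(\ip{\hat a}v\,\hat a+e\big),\qquad\text{where } e\perp\hat a\ \text{ and }\ \|e\|\le\|v\|/10 .
\]
\end{lemma}

\begin{proof}
Take two seeds, different from $z^0$, that the program has not used. Let $\cB$ be generated by $\varsigma$ and by all fields orthogonal to their fields $\xi_1,\xi_2$. The variables $G$, $y$, $\cX a$, $\cX b$ and all $Ug$ are $\cB$-measurable. So is $r=\cX v$, by Lemma~\ref{lem:prog}(a).

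Let $(D,D',D'')$ be an ordering of $D_1,D_2,D_{12}$. Applying the three letters to $v$ in this order gives $\cX^\dagger g''$, where
\[
g=Dr,\qquad g'=D'\cA g,\qquad g''=D''\cA g' .
\]
By parity $\E[g\mid\cB]=0$. So $Pg\in\operatorname{span}(\xi_1,\xi_2)$, and \eqref{eq:rule} applies to $g$. Parity then gives $\E[g'\mid\cB]=0$, so \eqref{eq:rule} applies to $g'$ as well.

The terms containing $Ug$ or $Ug'$ do not contribute to $\E[g''\mid\cB]$, again by parity. The term $D'Ug$ does not contribute to $Pg'$, because $Ug$ is centered and independent of $(G,y,\xi_1,\xi_2)$. The remaining terms give
\[
\begin{array}{c|c|c|l}
(D,D',D'')&Pg&Pg'&\E[g''\mid\cB]\\\hline
(D_1,D_{12},D_2)&\E[\kappa r]\xi_1&\E[\chi r]\xi_2&\nu r+\alpha\mu\,\E[\kappa r]+\alpha\kappa\,\E[\chi r]\\
(D_{12},D_1,D_2)&0&\E[\mu r]\xi_2&\nu r+\alpha\kappa\,\E[\mu r]\\
(D_1,D_2,D_{12})&\E[\kappa r]\xi_1&0&\nu r+\alpha\mu\,\E[\kappa r]
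\end{array}
\]
In the last column, the first row minus the second is $\alpha\chi\E[\kappa r]=\chi\ip av$. The first row minus the third is $\alpha\kappa\E[\chi r]=\kappa\ip bv$.

Average the first difference over $K$ disjoint pairs of unused seeds, and let $\cB$ now omit all their fields. Each of the $K$ terms is a function of $\cB$ and of its own pair, so the terms are conditionally independent. Each has norm at most $C\|v\|$. The result is therefore
\[
v'=\ip av\,b+\cX^\dagger\phi,\qquad \E[\phi\mid\cB]=0,\qquad \|\phi\|\le C\|v\|/\sqrt K .
\]
Since $\cX b$ is $\cB$-measurable, $\ip b{\cX^\dagger\phi}=\alpha\E[\phi\,\cX b]=0$. Thus $\ip b{v'}=\|b\|^2\ip av$ exactly.

Now apply the second difference to $v'$, averaged over $K$ new pairs. By the same argument we obtain $\ip b{v'}\,a$ plus a vector orthogonal to $a$ of norm at most $C\|v\|/\sqrt K$. A large constant $K$ gives the claim.
\end{proof}

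\paragraph{Counting.}

\begin{lemma}\label{lem:count}
For each $m$ there is $Z_m\ge2^{-Cm^3}$ with the following property. Given $B\in\{0,1\}^{m\times m}$, one can write in polynomial time a program producing a vector $v_B$ with
\[
\big|\ip a{v_B}/Z_m-\per B\big|\le2^{-m^2}/10 .
\]
\end{lemma}

\begin{proof}
Take a seed $z\neq z^0$ with field $\xi$, and start from the vector $H_zz$ at scale $\epsilon_0$. Since $P(D_z\xi)=P\kappa$, \eqref{eq:rule} gives
\[
r_0:=\cX H_zz=D_z\xi+\alpha P\kappa+\sqrt\alpha\,U(D_z\xi).
\]
Together with \eqref{eq:a}, this yields
\begin{equation}\label{eq:weight}
\varpi:=\E[r_0\,\cX a\mid G,\omega^*,\varsigma]=(\kappa+\alpha P\kappa)^2+\alpha\|\kappa\|^2\ \ge\ \alpha\|\kappa\|^2 .
\end{equation}

Take further seeds $z_{ij}$, and put $x_i=\sum_jB_{ij}z_{ij}$ and $x_j'=\sum_iB_{ij}z_{ij}$. The fields $Jx_i$ are independent, the fields $Jx'_j$ are independent, and $\E[Jx_i\,Jx'_j]=B_{ij}$. By Wick's formula,
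\begin{equation}\label{eq:wick}
\E\prod_iJx_i\prod_jJx'_j=\per B .
\end{equation}
Take four more seeds, with fields $\xi_1,\dots,\xi_4$. Apply to $H_zz$ the $M=2m+4$ letters, at a scale $\epsilon$ chosen below, whose multipliers are in order
\[
D^{(1)},\dots,D^{(M)}\ =\ D_{12},\ \ D_{x_1},\dots,D_{x_m},\ \ D_{23},\ \ D_{x'_1},\dots,D_{x'_m},\ \ D_{34},\ \ D_{41}.
\]
The result is $v_B=\cX^\dagger g_M$, where $g_1=D^{(1)}r_0$ and $g_k=D^{(k)}\cA g_{k-1}$. We claim that
\begin{equation}\label{eq:gk}
g_k=D^{(k)}\cdots D^{(1)}r_0+\sqrt\alpha\sum_{1\le j<k}D^{(k)}\cdots D^{(j+1)}\,Ug_j\qquad(k\le M),
\end{equation}
and that $Pg_k=0$ for $k<M$. By \eqref{eq:rule} and induction, it suffices to deduce $Pg_k=0$ from \eqref{eq:gk}.

For $k<M$, the first term of \eqref{eq:gk} is odd in $\xi_1$ and also odd in one of $\xi_2,\xi_3,\xi_4$. It is therefore orthogonal to every field. For the other terms, $F=D^{(k)}\cdots D^{(j+1)}$ is a function of $\varsigma$, $\omega^*$ and seed fields, so $P(F\,Ug_j)=\E[F]\,Ug_j$. If $F$ contains $D_{23}$, it is odd in $\xi_2$. If it contains $D_{34}$, it is odd in $\xi_4$. Otherwise it contains only factors $D_{x_i}$ or only factors $D_{x_j'}$, which are independent and centered given $(G,y)$. In every case $\E F=0$, and the claim follows.

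For $k=M$, each term of the sum in \eqref{eq:gk} is odd in $\xi_1$. Hence
\[
\ip a{v_B}=\alpha\,\E[g_M\,\cX a]=\alpha\,\E\big[\varpi\,D^{(M)}\cdots D^{(1)}\big].
\]
Insert \eqref{eq:taylor}. All the Gaussians involved have variance at most $m$, so H\"older's inequality and \eqref{eq:wick} give
\[
\ip a{v_B}=\alpha\,\epsilon^{2m+8}\Big(\E[\varpi\,\ell_4^4\,\ell_3^{2m}]\,\per B+O\big(\epsilon\,(Cm)^{Cm}\big)\Big).
\]
By \eqref{eq:weight} and \eqref{eq:nondeg} with $c_0=0$, we have $\E[\varpi\ell_4^4\ell_3^{2m}]\ge c^m$. Take $\epsilon=2^{-C_1m^2}$ with $C_1$ a large integer, and $Z_m=\alpha\epsilon^{2m+8}\E[\varpi\ell_4^4\ell_3^{2m}]$.
\end{proof}

\paragraph{End of the proof of Theorem~\ref{th:main}.}
Computing $\per B$ for matrices with entries in $\{0,1\}$ is $\sP$-hard \cite{valiant}. By binary search it suffices to find the sign of $\per B-p$ for a half-integer $p\in(0,m!)$. Let $I$ be the identity matrix and put
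\[
v=2^{-m^2}(v_B-p\,v_I).
\]
By Lemma~\ref{lem:count}, $x=\ip{\hat a}v$ has the sign of $\per B-p$, and $|x|\ge2^{-Cm^3}$.

After $k$ applications of Lemma~\ref{lem:amp} we obtain $V=\Lambda^k(x\hat a+e_k)$ with $e_k\perp\hat a$. The errors satisfy $\|e_k\|\le(|x|+\|e_{k-1}\|)/10$, so
\[
\|e_k\|\le|x|/9+10^{-k}\|v\|\le|x|/8
\]
for some $k$ polynomial in $m$. Starting from $v_I$ in place of $v$ gives in the same way a reference vector $V'$, whose overlap with $\hat a$ is positive. The whole program has polynomial length, and $\|V\|,\|V'\|\ge2^{-\mathrm{poly}(m)}$.

Apply Lemma~\ref{lem:prog}(b) with $h=2^{-\mathrm{poly}(m)}$ small enough. We get a schedule with iterates $W,W'$ that approximate $hV,hV'$ with relative error at most $1/100$. Append steps that double $W$, one at a time, calling the solver before each. Stop when the reported squared norm reaches $1/8$. This takes polynomially many calls, each respects the promise, and the final squared norm lies in $[0.11,1]$. Do the same for $W'$.

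The two final iterates make angles of less than $0.14$ with $\operatorname{sign}(x)\hat a$ and with $\hat a$ respectively. Their inner product is an entry of $C_\theta$. It has the sign of $x$ and absolute value above $0.1$, so one more call determines that sign. The reduction depends on the model only through finitely many rational constants. \qed

\section{Numerical solution of the equations}\label{sec:num}

We now describe what an efficient scheme can guarantee. In this section $q=1$, $\theta^0=0$ and $\theta^*\sim\mathcal N(0,1)$. We assume, for a constant $L$:
\begin{enumerate}[label=\textbf{(B\arabic*)},leftmargin=.55in]
\item $|\gamma_t|,|\sigma_t|\le L$, and $|h^t(\theta)-h^t(\tilde\theta)|\le\sum_kL_{tk}|\theta^k-\tilde\theta^k|$ with $\sum_kL_{tk}\le L$;
\item $\ell'$ is bounded by $L$ and is $L$-Lipschitz in $(r,y)$;
\item $\Phi$ is $L$-Lipschitz, or $\Phi=\operatorname{sign}\omega^*$.
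\end{enumerate}
These hold for the hard instances of the logistic perceptron.

\begin{definition}
An \emph{$\varepsilon$-forced solution} is a solution of \eqref{eq:d1}--\eqref{eq:d3} in which random forces of $L^2$ norm at most $\varepsilon$ are added to $\theta^0$ and to the right-hand sides of the equations for $\theta^{t+1}$ and $g^t$. The responses are specified by the integrated form of \eqref{eq:d4}:
\begin{equation}\label{eq:nov}
\E[\theta^tu^k]=\alpha\E[(\eta^t-\omega^t)g^k],\qquad \alpha\E[g^t\omega^k]=\E[(\rho^t-u^t)\theta^k]
\end{equation}
for all $t,k$, with $k=*$ included in the second identity. The forces do not anticipate: when one of $\omega^t,s^t,u^t,z^t$ enters the recursion, its innovation is independent of all earlier variables, including the forces.
\end{definition}

The scheme uses $N$ particles for each effective process. Write $\ip{\bm x}{\bm x'}=\bm x^\top\bm x'/N$ on $\R^N$. Below, each $\bm\xi_k$, $\bm\zeta_k$ and $\bm z^t$ is a new standard Gaussian vector, drawn when it is first needed. Draw $\bm w^*$, let $\bm q_*$ be its normalization, and set $\bm y=\Phi(\bm\xi_*,\bm\varsigma)$ and $\bm w^0=0$. For $t=0,\dots,T-1$ compute
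\begin{align*}
\bm r^t&=\sum_{k\in\{*,0,\dots,t\}}\ip{\bm q_k}{\bm w^t}\bm\xi_k+\alpha^{-1/2}\sum_{k<t}\ip{\bm\zeta_k}{\bm w^t}\bm p_k,
\qquad\quad \bm g^t=\bm s^t\odot\ell'(\bm r^t,\bm y),\\
\bm\rho^t&=\sqrt\alpha\sum_{k\le t}\ip{\bm p_k}{\bm g^t}\bm\zeta_k+\alpha\sum_{k\in\{*,0,\dots,t\}}\ip{\bm\xi_k}{\bm g^t}\bm q_k,\\
\bm w^{t+1}&=h^t(\bm w^0,\dots,\bm w^t)-\gamma_t\bm\rho^t+\sigma_t\bm z^t .
\end{align*}
Here $\bm q_t$ and $\bm p_t$ are obtained from $\bm w^t$ and $\bm g^t$ by Gram--Schmidt orthonormalization against the earlier $\bm q_k$ and $\bm p_k$. If the new vector already lies in their span, we orthonormalize the first coordinate vector that does not. The output is
\[
\hat C_\theta(t,k)=\ip{\bm w^t}{\bm w^k},\qquad \hat C_\theta(t,*)=\ip{\bm w^t}{\bm q_*},\qquad \hat C_g(t,k)=\alpha\ip{\bm g^t}{\bm g^k}.
\]
The cost is $O(NT^2)$ arithmetic operations and $O(NT)$ function evaluations. The scheme has no fixed-point iteration, differentiates no trajectory and inverts no kernel.

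\begin{theorem}[Backward stability]\label{th:solver}
Assume {\rm(B1)--(B3)}. Let $M\ge1$, $N\ge8$ and $\delta=(T^2\log N/N)^{1/2}\le1$. With probability at least $1-2/N$, one of the following holds:
\begin{enumerate}[label={\rm(\roman*)}]
\item $\hat C_\theta(t,t)>M^2$ for some $t\le T$;
\item every entry of the output is within $C\delta$ of the corresponding kernel entry of one $C\delta^{1/3}$-forced solution.
\end{enumerate}
The constant depends only on $\alpha,L,M$. For full batches and Lipschitz $\Phi$, the forces have norm at most $C\delta$.
\end{theorem}

Alternative (i) can be read off the output. The backward error gives a forward error whenever the dynamics does not amplify forces, as in the following case.

\begin{corollary}\label{cor:convex}
Suppose also that $\ell(\cdot,y)$ is convex and $h^t=(1-\gamma_t\lambda)\theta^t$, with $\lambda\ge0$ and $0\le\gamma_t\le2/(\lambda+L(1+\sqrt\alpha)^2)$. Then the process $\theta^t$ of any $\varepsilon$-forced solution can be coupled to the exact one within $C(t+1)\varepsilon$ in $L^2$.
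\end{corollary}

Both statements are proved in Appendix~\ref{app:C}.

\section{Conclusion}

Unless $\mathsf P^{\sP}=\mathsf{BPP}$, no general scheme solves the DMFT equations to constant accuracy in time polynomial in the horizon, even after any loss satisfying (A1)--(A3) has been fixed. Backward stability, on the other hand, is available at polynomial cost. The lower bounds are worst-case statements. The schedules of Theorem~\ref{th:main} are not ones used in practice, and the objective of Theorem~\ref{th:gd} is artificial and is run with a large step. We have not determined whether gradient flow, or descent with small steps on a natural non-convex loss, is also hard.

\appendix

\section{Useful lemmas}\label{app:A}

\begin{lemma}\label{lem:tri}
Let $c$ and $R$ be deterministic strictly lower triangular matrices with $|c_{tk}|\le3^{t-k}$. Let $D$ be a random diagonal matrix with entries bounded by $L$. Suppose that
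\[
R=c\,(I+\alpha\Gamma R),\qquad \Gamma=\E[D(I-RD)^{-1}].
\]
Then the $(t,k)$ entries of $R$, $\Gamma$ and $(I-RD)^{-1}$ are bounded by $C^{t-k+1}$, where $C=C(\alpha,L)$.
\end{lemma}

\begin{proof}
For $0<\tau\le1/6$, the norm $\|A\|_\tau=\max_t\sum_{k\le t}\tau^{t-k}|A_{tk}|$ is submultiplicative on lower triangular matrices, and $\|c\|_\tau\le6\tau$. Choose $\tau$ with $6\tau(1+\alpha)\le1/(2L)$.

Suppose the leading block of $R$ of size $t-1$ has norm at most $1/(2L)$. Then the same blocks of $(I-RD)^{-1}$, $\Gamma$ and $I+\alpha\Gamma R$ have norms at most $2$, $2L$ and $1+\alpha$. Since $c$ is strictly lower triangular, row $t$ of $R$ involves only these blocks. So the bound on $R$ extends to size $t$, and the lemma follows by induction.
\end{proof}

\begin{lemma}[Talagrand \cite{talagrand}]\label{lem:tal}
Let $\xi=(\xi_1,\dots,\xi_K)$ be standard Gaussian under $\mathbb P$. Let $\mathcal E$ be an event of positive probability and $\mathbb Q=\mathbb P(\cdot\mid\mathcal E)$. There are functions $\xi'_i$ of $(\xi_1,\dots,\xi_i)$ such that, under $\mathbb Q$, each $\xi_i'$ is standard Gaussian and independent of $(\xi_1,\dots,\xi_{i-1})$, and
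\[
\E_{\mathbb Q}|\xi-\xi'|^2\le2\log\frac1{\mathbb P(\mathcal E)} .
\]
\end{lemma}

Here $\xi_i'$ is obtained by the monotone map that sends the conditional law of $\xi_i$ to the Gaussian law. The bound is the one-dimensional transport inequality, summed using the chain rule for relative entropy.

\section{Proofs of Lemma~\ref{lem:prog} and Corollary~\ref{cor:logistic}}\label{app:B}

\subsection{Proof of Lemma~\ref{lem:prog}}

The operators $H(x)$ are uniformly bounded, so $\|v_t\|\le C^t$. Let $E$ be the span of $\theta^*$ and the seeds of the program. Let $\mathcal F$ be generated by $JE$ and $\varsigma$. Write $r_t=\cX v_t$, $D_t=\ell''(J\bar x_t,y)$ and $g_t=D_tr_t$. Each $D_t$ is $\mathcal F$-measurable. We show by induction that
\begin{equation}\label{eq:struct}
v_t=e_t+\sqrt\alpha\,\tilde J\phi_t,\qquad e_t\in E,\qquad \phi_t=\sum_{k<t}R_{tk}g_k ,
\end{equation}
with deterministic $R_{tk}$.

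Suppose this holds up to time $t$, and collect those times into vectors. Then $r=Jv+Rg$, so
\[
r=(I-RD)^{-1}Jv,\qquad g=D(I-RD)^{-1}\big(Je+\sqrt\alpha\,U\phi\big).
\]
The Gaussian vector $U\phi$ is independent of $\mathcal F$, and $J^*$ maps $\mathcal F$-measurable variables into $E$. With $\Gamma=\E[D(I-RD)^{-1}]$, it follows that $J^*g=\sqrt\alpha\,\Gamma\tilde J\phi$ modulo $E$. Hence $\cX^\dagger g=\sqrt\alpha\,\tilde J(I+\alpha\Gamma R)g$ modulo $E$. By \eqref{eq:prog}, this proves \eqref{eq:struct} at time $t+1$, with $R=c(I+\alpha\Gamma R)$.

The formula for $r$ proves (a). Each $Jv_k$ is Gaussian, so Lemma~\ref{lem:tri} also gives $\|r_t\|_{L^4}\le C^t$.

For (b), let $\mathcal G(\theta)=\cX^\dagger\ell'(\cX\theta,y)$, a Lipschitz map on $\cW$. Define
\[
w_t=hx_t+\sum_{k<t}c_{tk}\big(\mathcal G(\bar x_k+w_k)-\mathcal G(\bar x_k)\big).
\]
Taylor's formula gives
\[
\|\mathcal G(\bar x_k+hv_k)-\mathcal G(\bar x_k)-hH(\bar x_k)v_k\|\le Ch^2\|r_k\|_{L^4}^2 .
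\]
By induction, $\|w_t-hv_t\|\le h^2C^t$.

By Lemma~\ref{lem:op}, one step of a schedule can store a seed, a linear combination of two earlier iterates, or $-\gamma\mathcal G$ of the last iterate. Fix $\gamma=2^{-j}$ so that $\gamma\|\mathcal G\|\le1$ on the unit ball. Draw all the seeds first. Then evaluate the recursion for $w_t$ two terms at a time, removing the factor $\gamma$ from each difference of gradients by $j$ doublings.

Every iterate is a seed, a partial sum of some $\bar x_k$, a scaled gradient, a vector of norm at most $hC^S$, or such a vector plus some $\bar x_k$. All of these have norm at most $1$ once $hC^S\le1/4$. \qed

\subsection{Proof of Corollary~\ref{cor:logistic}}

Hardness is Theorem~\ref{th:main}. For the converse, solve the linear recursion \eqref{eq:d1} as $\theta=c\rho+c'z$, where $c$ is strictly lower triangular with $|c_{tk}|\le3^{t-k}$. Differentiating the effective processes gives
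\[
R_\theta=c(I+R_gR_\theta),\qquad R_g=\alpha\E[D(I-R_\theta D)^{-1}],\qquad D=\operatorname{diag}\big(s^t\ell''(\eta^t,y)\big).
\]
Lemma~\ref{lem:tri} bounds these responses by $C^T$. The recursion of Lemma~\ref{lem:op} bounds the correlations by $C^T$, and the bound on $R_*$ follows.

Given $(C_g,R_g,R_*)$ up to time $t$, the kernels $(C_\theta,R_\theta)$ up to time $t+1$ follow by triangular matrix algebra. In the other direction, write $\omega^k=m_k\omega^*+\tilde\omega^k$ with $m_k=C_\theta(k,*)$. The vector $\tilde\omega$ is independent of $\omega^*$ and has covariance $\Sigma=C_\theta-mm^\top$. The kernels $(C_g,R_g,R_*)$ are then expectations of explicit functions of $(\omega^*,\tilde\omega,s)$, with parameters $(m,R_\theta)$.

As long as the input kernels are within $1$ of their true values, the chain rule bounds two derivatives of these functions in $\tilde\omega$, and one derivative in $(m,R_\theta)$, by $2^{\mathrm{poly}(T)}(1+|\omega^*|)^2$. Gaussian interpolation controls the dependence on $\Sigma$ by the second derivatives in $\tilde\omega$. Each update of the kernels is therefore Lipschitz with constant $2^{\pi(T)}$, for a polynomial $\pi$. To keep the computed $\Sigma$ positive definite, add to it $(T+2)$ times the current entrywise error bound times the identity. This only changes $\pi$. It thus suffices to evaluate every update to $k+O(T\pi(T))$ bits.

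To evaluate an expectation, compute a Cholesky factor of $\Sigma$ and truncate the standard Gaussian variables to a box of polynomial size. On each side of $\omega^*=0$ use a Riemann sum of mesh $2^{-\mathrm{poly}}$, and sum over the mini-batch indicators. The result is a sum of exponentially many dyadic numbers, each computable in polynomial time. After scaling, such a sum is a difference of two $\sP$ functions. \qed

\section{Details on the numerical scheme}\label{app:C}

\subsection{Proof of Theorem~\ref{th:solver}}

Generate each $\bm s^t$ by thresholding a new Gaussian vector. The run is then a function of independent standard Gaussians, which we list in the order in which they are drawn. Form $\bm q_T$ and draw $\bm\xi_T$ at the end. Note that $T+2\le N$.

With probability at least $1-2e^{-N/2}$, the two matrices with columns $(\bm\xi_k)$ and $(\bm\zeta_k)$ have operator norm at most $3\sqrt N$. Let $\mathcal E_0$ be the event that this holds and that alternative (i) fails.

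\paragraph{Conditioning on the coefficients.}
On $\mathcal E_0$ the $O(T^2)$ coefficients
\[
a_{tk}=\ip{\bm q_k}{\bm w^t},\quad b_{tk}=\ip{\bm p_k}{\bm g^t},\quad a'_{tk}=\ip{\bm\zeta_k}{\bm w^t},\quad b'_{tk}=\ip{\bm\xi_k}{\bm g^t},
\]
with $k$ in the ranges used by the scheme, are bounded by a constant. Round each to the nearest odd multiple of $1/(2N)$, and denote the result with a bar. This changes each row by at most $\delta$ in Euclidean norm.

The rounded values partition $\mathcal E_0$ into at most $n_0=\exp(CT^2\log N)$ cells. The cells of probability below $1/(Nn_0)$ have total probability at most $1/N$. Fix any other cell, and let $\mathbb Q$ be the law conditioned on it. It suffices to construct a forced solution whose kernels are close to the output on this cell.

Apply Lemma~\ref{lem:tal}, and mark the transported Gaussians with a prime. Choose a uniform particle index, independent of the run. From now on a light symbol denotes the entry of the corresponding bold vector at this index, and $\E$ and $\|\cdot\|$ refer to $\mathbb Q$ and the index. We have three facts.
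\begin{itemize}
\item The families $(q_k)$ and $(p_k)$ are each exactly orthonormal in $L^2$, because they are orthonormal in every run.
\item Each transported variable is standard Gaussian and independent of everything computed before it is drawn.
\item The sum of $\|\xi-\xi'\|^2$ over all the Gaussian vectors of the scheme is at most $2\log(Nn_0)/N\le C\delta^2$.
\end{itemize}

\paragraph{The forced solution.}
Let $\theta^*=(w^*)'$ and $\omega^*=\xi_*'$. The normalized length of $(\bm w^*)'$ is within $\sqrt{2/N}$ of $1$ in $L^2$, so $\|q_*-\theta^*\|\le C\delta$. Let $O$ be the rotation of $L^2$, in the plane of these two unit vectors, that sends $q_*$ to $\theta^*$. Then $\|O-I\|\le C\delta$. The variables $\tilde q_k=Oq_k$ are orthonormal, and $\tilde q_k$ is known as soon as $q_k$ is. Define
\begin{align*}
\theta^t&=\sum_k\bar a_{tk}\tilde q_k,& \omega^t&=\sum_k\bar a_{tk}\xi'_k,&
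\eta^t&=\omega^t+\alpha^{-1/2}\sum_{k<t}\E[\zeta'_k\theta^t]\,p_k,\\
\bar g^t&=\sum_k\bar b_{tk}p_k,& u^t&=\sqrt\alpha\sum_k\bar b_{tk}\zeta'_k,&
\bar\rho^t&=u^t+\alpha\sum_{k\in\{*,0,\dots,t\}}\E[\xi'_k\bar g^t]\,\tilde q_k .
\end{align*}
The variables $\bar g^t,\bar\rho^t$ play the roles of $g^t,\rho^t$ in the definition of a forced solution.

The processes $\omega$ and $u$ are Gaussian with exactly the covariances \eqref{eq:d3}. On the cell these covariances are within $C\delta$ of the output. The rounded diagonal coefficients are non-zero. Hence $\eta^t-\omega^t$ is a linear combination of $\bar g^0,\dots,\bar g^{t-1}$, and $\bar\rho^t-u^t$ is a linear combination of $\theta^*,\theta^0,\dots,\theta^t$. This defines the responses.

By the second fact, $\E[\zeta'_k\theta^t]=0$ for $k\ge t$ and $\E[\xi'_k\bar g^t]=0$ for $k>t$. Orthonormality then gives \eqref{eq:nov}. Define the labels, mini-batches and thermal noise from the transported Gaussians. Define the forces to be the residuals in the update equations. By the second fact they do not anticipate.

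\paragraph{Size of the forces.}
By rounding and orthonormality, $\|w^t-\theta^t\|\le C\delta$ and $\|g^t-\bar g^t\|\le\delta$. The operator norm bound, the third fact and the Cauchy--Schwarz inequality give
\[
\Big\|\sum_ka_{tk}\xi_k-\omega^t\Big\|\le3\delta+|\bar a_t|\Big(\sum_k\|\xi_k-\xi_k'\|^2\Big)^{1/2}\le C\delta .
\]
Write $\zeta=(\zeta_k)_{k<t}$. On the cell, the row $a'_t$ is within $2\delta$ of its mean $\E[\zeta w^t]$. By the Cauchy--Schwarz and Bessel inequalities,
\[
\big|\E[\zeta w^t]-\E[\zeta'\theta^t]\big|\le\big|\E[(\zeta-\zeta')w^t]\big|+\|w^t-\theta^t\|\le C\delta .
\]
Since the $\bm p_k$ are orthonormal in every run, we conclude that $\|r^t-\eta^t\|\le C\delta$. The same argument, together with $\|O-I\|\le C\delta$, gives $\|\rho^t-\bar\rho^t\|\le C\delta$.

The particles satisfy the update equations exactly. By (B1) and (B2), each force therefore has norm at most $C\delta$, apart from the changes in the mini-batch indicator and in the label. A Lipschitz label changes by at most $C\delta$. For a threshold $x$, if $\xi'$ is standard Gaussian and $\|\xi-\xi'\|\le C\delta$, then
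\[
\Pr\big(\mathbf 1_{\xi>x}\neq\mathbf 1_{\xi'>x}\big)\le\Pr\big(|\xi'-x|\le\delta^{2/3}\big)+\Pr\big(|\xi-\xi'|>\delta^{2/3}\big)\le C\delta^{2/3}.
\]
So mini-batch indicators and sign labels change by at most $C\delta^{1/3}$ in $L^2$. The total failure probability is at most $1/N+2e^{-N/2}\le2/N$. \qed

\subsection{Proof of Corollary~\ref{cor:convex}}

Take the two probability spaces generated by the weight variables and by the sample variables of the forced solution. Add an independent Gaussian sequence to each. By \eqref{eq:d3}, the maps $\theta^k\mapsto\omega^k$ and $g^k\mapsto u^k/\sqrt\alpha$ are isometric. Extend them to isometries $J$ and $\tilde J$ that send the orthogonal complements into the spans of the new sequences. Then \eqref{eq:nov} says exactly that $\cX\theta^t=\eta^t$ and $\cX^\dagger g^t=\rho^t$.

The proof of Lemma~\ref{lem:op} applies to these isometries and realizes the exact solution on the same spaces. The two solutions follow the same recursion, up to an error $C\varepsilon$ per step. Apart from the common noise, that recursion is a gradient step for the convex functional
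\[
\theta\mapsto\alpha\E[s^t\ell(\cX\theta,y)]+\tfrac\lambda2\|\theta\|^2 .
\]
Its gradient has Lipschitz constant at most $\lambda+L(1+\sqrt\alpha)^2$, so the step is non-expansive. Summing the errors gives the result. \qed

\end{document}
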